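# What a Perfect Pre-Treatment Fit Identifies in Distribution Regression Synthetic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic control based on distribution regression balances distribution functions after applying an inverse link. If the regression is saturated, every link describes the data equally well. This paper determines what balance identifies when no link is singled out. Suppose each group has one pre-treatment distribution, and the treated distribution function lies strictly inside the donors' envelope on the outcome interval of interest. We show that *every* vector of positive weights then gives an exact fit under some link. The counterfactual is nevertheless bounded, both by the donors' post-treatment distribution functions and by their changes-in-changes counterfactuals. The intersection of these bounds is sharp if no donor crosses the treated group. With negative weights, five stochastically ordered donors can leave the counterfactual probability at a given threshold unrestricted. Finally, among links with prescribed tails, where one distribution per group excludes no positive weight vector, a generic second distribution identifies both link and weights.

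**Keywords:** Changes-in-changes, distribution regression, harmonic function, link function, partial identification.

**JEL Codes:** C14, C21, C25.

## 1 Introduction

A synthetic control (SC) analysis in the tradition of Abadie and Gardeazabal (2003) and Abadie et al. (2010) reports a vector of donor weights and a pre-treatment fit. The weights describe the comparison being made, and the fit is offered as evidence for it. When entire distributions are matched, as in Gunsilius (2023), this evidence looks especially strong: a single period supplies a continuum of equations for finitely many weights.

Wied (2026) combines SC with the distribution regression (DR) model of Foresi and Peracchi (1995) and Chernozhukov et al. (2013). He balances the DR parameter functions under a known link, permits negative weights, and shows that one pre-treatment period suffices for consistent estimation. The link has two roles in this construction. It is part of a model for the observed distributions, and it fixes the scale on which donors are averaged. In a saturated regression, which includes the case without covariates, only the second role remains. We ask how much of the answer is then due to the link. Which weights can be made to fit perfectly by choosing it, and which counterfactuals can result?

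Related work concerns difference-in-differences. Roth and Sant'Anna (2023) characterise when parallel trends is invariant to transformations of the outcome, and Ryu (2026) studies inference over Box–Cox transformations. The link instead transforms probabilities. Fernández-Val et al. (2026) note that it is irrelevant to the saturated DR model but not to the parallel trends restriction. They also show that their restriction and the changes-in-changes (CiC) model of Athey and Imbens (2006) are not nested. Djuazon and Tsyawo (2026) test overidentifying restrictions for a given link. We know of no earlier result on the identified set of the weights or of the SC counterfactual when the link is unrestricted.

Our first result is that the continuum of equations says nothing about positive weights. Unless all distribution functions meet at a common point, either no such vector fits under any link, or each one fits under some link. This remains true if the link must have probit tails. Our second result gives the identified set of the counterfactual, which has a closed form in terms of CiC. We then show that these bounds depend on the non-negativity of the weights, and that a second pre-treatment distribution can restore point identification.

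The proofs read the balance equation as saying that the inverse link is harmonic for a random walk driven by the donors' P–P curves. Deroin et al. (2013) construct such zero-drift coordinates for symmetric walks generated by minimal actions on the line. The correspondence between monotone harmonic functions and stationary measures of the inverse walk, which we borrow, is used there and in Gordenko (2020); see also Brofferio et al. (2020). On the whole line, stationary measures can have atoms and gaps, so they need not define a link. On a compact interval we obtain a continuous, strictly increasing solution for arbitrary positive weights, without symmetry or minimality. The sharp bounds come from its behaviour as one weight vanishes.

Section 2 sets up the problem, and Section 3 states the results. Section 4 works through a Gaussian example. Section 5 concludes.

## 2 Framework

### 2.1 Balance under an Unspecified Link

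We follow the notation of Wied (2026). Group $1$ is treated after period $T_0$, and groups $i=2,\dots,J+1$ are donors. Sums and extrema over $i$ run over the donors unless stated otherwise. The region of interest is a compact interval $\mathcal Y_0=[\underline y,\bar y]$, on which all distribution functions take values in $(0,1)$.

A *link* is an increasing homeomorphism $\Lambda:\mathbb R\to(0,1)$, and $g=\Lambda^{-1}$ is the *inverse link*. In the DR model $F_{it}(y\mid x)=\Lambda(x'\theta_{it}(y))$, we take $x$ to be a full set of indicators for finitely many covariate values. The model then holds for every link, and the coordinates of $\theta_{it}(y)$ are the numbers $g(F_{it}(y\mid x))$. We call a pair $(t,x)$ with $t\le T_0$ a *stratum*. Let $F^0_{1t}$ be the distribution function of group 1 without treatment, so that $F^0_{1t}=F_{1t}$ for $t\le T_0$.

**Assumption 1 (Balance).** For some inverse link $g$ and some $w\in\mathbb R^J$ with $\mathbf 1'w=1$,
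$$
g\big(F^0_{1t}(y\mid x)\big)=\sum_i w_i\,g\big(F_{it}(y\mid x)\big)\qquad\text{for all }t,\ x\text{ and }y\in\mathcal Y_0. \tag{1}
$$

This combines Wied's parallel trends in parameters with his pre-treatment balance condition, using the same weights. We say that $(g,w)$ *fits* if $\mathbf 1'w=1$ and (1) holds in every stratum. We write $\mathcal W_+$ for the unit simplex and $\mathcal W_{++}$ for its strictly positive elements.

**Assumption 2 (Single P–P Curve).** The pre-treatment values $F_{1t}(y\mid x)$, $y\in\mathcal Y_0$, fill an interval $I=[a,b]$ with $a<b$. For each donor there is a continuous, strictly increasing $\phi_i:I\to(0,1)$ such that $F_{it}(y\mid x)=\phi_i(F_{1t}(y\mid x))$ on $\mathcal Y_0$ in every stratum.

Under Assumption 2, $(g,w)$ with $\mathbf 1'w=1$ fits if and only if
$$
g(u)=\sum_i w_i\,g(\phi_i(u)),\qquad u\in I. \tag{2}
$$

*Remark 2.1 (Scope).* With one stratum, Assumption 2 only requires continuous, strictly increasing distribution functions on $\mathcal Y_0$. It also covers any number of strata if $F_{it}(y\mid x)=H_i(m_t(y,x))$ before treatment, with continuous, strictly increasing $H_i$ and a common index whose values fill a compact interval. If $T_0=1$ and the link may depend on $x$, Theorems 3.1 and 3.2 can be applied to each covariate value, with weights common to all of them.

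Our results do not cover a linear index with a continuous covariate. There the regression model itself carries information on the link (Ichimura, 1993). ◊

**Assumption 3 (Bracketing).** $\min_i\phi_i(u)<u<\max_i\phi_i(u)$ for all $u\in I$.

*Remark 2.2 (Necessity).* If some link fits with $w\in\mathcal W_{++}$, then (2) implies that at each $u$ either these inequalities hold or $\phi_i(u)=u$ for all $i$. Given such a fit, Assumption 3 therefore excludes only points where all $J+1$ distribution functions meet. Donors may cross each other and the treated group. ◊

### 2.2 The Counterfactual

Fix a post-treatment period $t$, a covariate value $x$ and a threshold $y\in\mathcal Y_0$. Put $p_i=F_{it}(y\mid x)$. A pair that fits assigns to $F^0_{1t}(y\mid x)$ the value
$$
M(g,w)=g^{-1}\Big(\sum_i w_i\,g(p_i)\Big).
$$
Let $\mathcal Q$ be the set of these values over all pairs that fit, and let $\mathcal Q_+$ be the subset obtained with $w\in\mathcal W_+$. Non-negative weights always give a counterfactual that is monotone in $y$. Hence $\mathcal Q_+$ is the identified set under Assumption 1 with non-negative weights.

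Donor $i$ satisfies *overlap* if $\phi_i(a)<p_i<\phi_i(b)$. In that case we set $c_i=\phi_i^{-1}(p_i)$. With one stratum,
$$
c_i=F_{1,T_0}\big(F_{i,T_0}^{-1}(F_{it}(y))\big),
$$
which is the CiC counterfactual of Athey and Imbens (2006) with donor $i$ as the control group. For a set $S$ of donors satisfying overlap, define
$$
L_S=\max\Big\{\min_{i\in S}p_i,\ \min_{i\in S}c_i\Big\},\qquad U_S=\min\Big\{\max_{i\in S}p_i,\ \max_{i\in S}c_i\Big\}.
$$
We omit the subscript when $S$ is the whole donor pool.

## 3 Identification Theory

The proofs are in Appendix B and rest on two lemmas in Appendix A.

### 3.1 The Weights

Given a reference inverse link $g_0$, such as the probit $\Phi^{-1}$, we say that $g$ *has the tails of* $g_0$ if it is an affine function of $g_0$ on $(0,a]$ and an affine function of $g_0$ on $[b,1)$.

**Theorem 3.1 (All positive weights fit).** *Let Assumptions 2 and 3 hold, and let $g_0$ be any inverse link. For every $v\in\mathcal W_{++}$ there is an inverse link $g_v$ with the tails of $g_0$ such that $(g_v,v)$ fits. It is unique up to an increasing affine transformation.*

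No restriction is placed on the number of donors or on the shapes of their distributions beyond the two assumptions. An analyst could choose positive weights before seeing the data and then find a link under which the population least-squares criterion is exactly zero at those weights. Apart from common intersection points, bracketing is all that can be tested about the existence of a fit with positive weights.

### 3.2 Sharp Bounds

Call donor $i$ *upper* if $\phi_i(u)>u$ on $I$, and *lower* if $\phi_i(u)<u$ on $I$.

**Theorem 3.2 (Identified set of the counterfactual).** *Let Assumption 2 hold.*

*(a) If all donors satisfy overlap, then $\mathcal Q_+\subseteq[L,U]$.*

*(b) Let $S$ be a set of upper and lower donors that satisfy overlap, with at least one of each kind. Then every value in $(L_S,U_S)$ equals $M(g,v)$ for a pair that fits and has $v\in\mathcal W_{++}$. The other donors are unrestricted.*

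*In particular, if the whole donor pool satisfies the conditions of (b), then*
$$
(L,U)\subseteq\mathcal Q_+\subseteq[L,U].
$$

Part (a) uses only that $M$ is an increasing mean which reproduces the pre-treatment data. Part (b) shows that, when no donor crosses the treated group, the additive form of (1) and the constancy of the weights add nothing to these bounds. Donors may still cross each other. If some cross the treated group, the theorem gives an outer bound and, for each qualifying $S$, an inner bound. We do not determine the exact set in that case. Sharpness is pointwise in $y$.

**Corollary 3.3 (When the link is irrelevant).** *Let the whole donor pool satisfy the conditions of Theorem 3.2(b). Then $\mathcal Q_+$ is a single point if and only if $p_2=\dots=p_{J+1}$ or $c_2=\dots=c_{J+1}$.*

Thus the counterfactual is free of the link exactly when every single donor would deliver it, either by direct comparison or by CiC.

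*Remark 3.1 (Several strata).* The proof of part (a) needs only one pre-treatment curve. If Assumption 2 holds for each stratum separately, the bounds from all strata in which overlap holds can be intersected. ◊

*Remark 3.2 (Inference).* Consider one stratum and one post-treatment period $t$, with i.i.d. samples of sizes $n_{is}$. Let
$$
F^\pm_{is}=\hat F_{is}\pm\sqrt{\log(4(J+1)/\alpha)/(2n_{is})},
$$
where $\hat F_{is}$ is the empirical distribution function. By the inequality $P(\|\hat F-F\|_\infty>\eta)\le2e^{-2n\eta^2}$ (Massart, 1990), all $2(J+1)$ bands cover with probability at least $1-\alpha$. On that event, Assumption 1 with $w\in\mathcal W_+$ gives, for all $y\in\mathcal Y_0$,
$$
F^0_{1t}(y)\le\min\Big\{\max_iF^+_{it}(y),\ \inf\big\{F^+_{1,T_0}(y'):y'\in\mathcal Y_0,\ F^-_{i,T_0}(y')\ge F^+_{it}(y)\text{ for all }i\big\}\Big\},
$$
with $\inf\emptyset=1$, and a symmetric lower bound. Rejecting when the resulting band misses $[F^-_{1t},F^+_{1t}]$ at some $y$ is a level-$\alpha$ test of no effect. It is valid in finite samples for every link and requires no estimate of the weights. ◊

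### 3.3 Negative Weights

**Theorem 3.4 (Weights of either sign).** *Let Assumption 2 hold, and put $\phi_1(u)=u$.*

*(a) Let $(g,w)$ fit, with $w\in\mathbb R^J$. Suppose that $g$ and the $\phi_i$ are $C^r$ with positive derivatives, where $1\le r<\infty$. Suppose also that, among $\phi_1$ and the $\phi_i$ with $w_i\ne0$, one lies strictly above all the others on $I$, or strictly below them. Then every $v$ near $w$ with $\mathbf 1'v=1$ fits with a $C^r$ inverse link $\tilde g$ satisfying $\tilde g'>0$ and $\|\tilde g-g\|_{C^r}=O(\|v-w\|)$.*

*(b) Suppose that three donors $k,m,j$ satisfy overlap and that $\phi_k<\phi_m<\phi_j$ on $I$. If $p_m$ lies strictly between $p_k$ and $p_j$, and $c_m$ lies strictly between $c_k$ and $c_j$, then $\mathcal Q=(0,1)$.*

*(c) In particular, $\mathcal Q=(0,1)$ if five donors satisfy overlap, have strictly ordered $\phi_i$, have $p_i$ in the same strict order, and have distinct $c_i$.*

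The ordering condition in (a) holds, for example, if the treated state has the highest wages at every relevant quantile. In that case, no finite degree of smoothness of the link identifies the weights, even locally.

*Remark 3.3 (Interpretation of $\mathcal Q$).* The weights in (b) and (c) may be large. The set $\mathcal Q$ is the identified set when post-treatment balance is assumed at the given threshold. If it is assumed on all of $\mathcal Y_0$, monotonicity of the counterfactual in $y$ becomes a further restriction under negative weights. We do not impose it, and neither does the least-squares weight estimator. ◊

*Remark 3.4 (Finite grids).* Theorem 3.1 does not assert that $g_v$ is differentiable. In practice, however, balance is imposed on a finite grid of thresholds. Only finitely many values of $g$ then matter, and a $C^\infty$ diffeomorphism can interpolate them. On any grid, therefore, all weights in Theorem 3.1 and all values in Theorems 3.2(b) and 3.4(b)–(c) are attained by $C^\infty$ links. ◊

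### 3.4 A Second Stratum

We now add a stratum whose P–P curves are new. It may come from another pre-treatment period or another covariate value. Let $(g_0,w)$ be the true pair. Write the distribution functions of the new stratum as $g_0^{-1}\circ z_i$, where $z_1=\sum_iw_iz_i$. Fix $1\le r<\infty$, and let $\mathcal Z\subset C^r(\mathcal Y_0)^J$ be the open set of $z=(z_2,\dots,z_{J+1})$ such that
$$
z_i'>0\ \text{ for all }i,\qquad \max_iz_i(\underline y)<\min_iz_i(\bar y).
$$
The second condition says that the donors' ranges overlap.

**Theorem 3.5 (Generic identification).** *Let Assumptions 2 and 3 hold for the original data, and let $(g_0,w)$ fit them, with $w\in\mathcal W_{++}$. For every $z$ in a dense $G_\delta$ subset of $\mathcal Z$, the following holds. If $v\in\mathcal W_{++}$, $g$ has the tails of $g_0$, and $(g,v)$ fits both the original data and the new stratum, then $v=w$ and $g$ is an affine function of $g_0$.*

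Theorems 3.1 and 3.5 concern the same links and weights. Within this class, one curve excludes no weight vector, while a generic second curve excludes all false ones, whatever the size of the donor pool. The new stratum may lie entirely within $I$, where the link is not prescribed.

## 4 Numerical Illustration

Take $T_0=1$, no covariates and $\mathcal Y_0=[-2,2]$. Before treatment, group 1 is $N(0,1)$, and donors 2 and 3 are $N(-\tfrac12,1)$ and $N(\tfrac12,1)$. After treatment, the donors are $N(-1,1)$ and $N(1,1)$. The probit link gives a perfect fit with equal weights, and its counterfactual is $N(0,1)$.

For $\rho\neq0$, let $g_\rho(u)=\rho^{-1}\exp(\rho\,\Phi^{-1}(u))$ on $[\Phi(-3),\Phi(3)]$, extended to an inverse link. Equation (2) becomes $w_2e^{\rho/2}+w_3e^{-\rho/2}=1$. The fit is again perfect, with
$$
w_2=\frac1{1+e^{\rho/2}},\qquad F^0_{1t}(y)=\Phi\Big(y+\frac{\log(2\cosh(\rho/2)-1)}{\rho}\Big).
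$$

**Table 1:** Weights and counterfactuals under links that all fit exactly. The columns $\rho=0$ (probit) and $\rho=\pm\infty$ are limits.

| $\rho$ | $-\infty$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| $w_2$ | 1 | 0.731 | 0.622 | 0.500 | 0.378 | 0.269 | 0 |
| $F^0_{1t}(0)$ | 0.309 | 0.357 | 0.410 | 0.500 | 0.590 | 0.643 | 0.691 |

At $y=0$, the donors' envelope is $[0.159,0.841]$, and the CiC counterfactuals are $\Phi(\mp\tfrac12)$. Hence $[L,U]=[0.309,0.691]$, and the family $g_\rho$ traces out its interior. If the treated group is observed to stay at $N(0,1)$, exactly fitting links give effects of either sign.

Suppose instead that the second period is also a pre-treatment period, with group 1 at $N(0,1)$. Let $d_1,\dots,d_4$ be the increments of $g\circ\Phi$ over the four half-unit intervals from $-1$ to $1$. The first period forces $d_{l+1}=\gamma d_l$ with $\gamma=w_3/w_2>0$. The second forces $d_3+d_4=\gamma(d_1+d_2)$. So $\gamma^2=\gamma$, and the weights are equal. In this example no tail restriction is needed.

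## 5 Conclusion

In saturated DR synthetic control with one pre-treatment curve, a perfect fit cannot distinguish between positive weight vectors unless the link is known. Without that knowledge, non-negative weights still bound the counterfactual by the donors' distributions and by their CiC counterfactuals. These bounds are sharp when no donor crosses the treated group, and they can be reported next to a probit or logit estimate. They fail once negative weights are admitted.

Two questions remain open. One is the exact identified set when donors cross the treated group. The other is whether Theorem 3.5 holds without prescribed tails.

## A Technical Lemmas

Assumption 2 is maintained. Call $v\in\mathcal W_+$ *admissible* if for every $u\in I$ there are $j,k$ with $v_j,v_k>0$ and $\phi_k(u)<u<\phi_j(u)$. A *tail pair* $\beta=(\beta_-,\beta_+)$ consists of increasing homeomorphisms
$$
\beta_-:(0,a]\to(-\infty,0],\qquad\beta_+:[b,1)\to[0,\infty),
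$$
each extended by zero to $(0,1)$. The admissible vectors form a convex set, and so do the tail pairs.

**Lemma A.1 (Construction of the link).** *Let $v$ be admissible and let $\beta$ be a tail pair.*

*(a) There is exactly one inverse link $g=g_{v,\beta}$ that fits with $v$ and satisfies $g=s_-\beta_-$ on $(0,a]$ and $g=1+s_+\beta_+$ on $[b,1)$ for some $s_-,s_+>0$.*

*(b) The value $M(g_{v,\beta},v)$ is continuous along every line segment of pairs $(v,\beta)$.*

*(c) For fixed $\beta$, the map $v\mapsto g_{v,\beta}$ is continuous with respect to locally uniform convergence on $(0,1)$. There is an open set $\Omega\subset\mathbb C^J$, containing all admissible vectors, to which every map $v\mapsto g_{v,\beta}(u)$ extends holomorphically.*

*Proof. Step 1: the inverse walk is killed.* Extend each $\phi_i$ to an increasing homeomorphism of $(0,1)$. On the Banach space of atomless complex Borel measures on $I$, with the total variation norm, define
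$$
(K_v\nu)(A)=\sum_iv_i\,\nu(\phi_i(A)\cap I),\qquad A\subseteq I.
$$
This is the transition operator of the chain that moves from $u$ to $\phi_i^{-1}(u)$ with probability $v_i$ and is killed on leaving $I$. Since $\phi_k(u)<u$ implies $\phi_k^{-1}(u)>u$, admissibility and compactness give $\delta>0$ such that
$$
\max_{i:v_i>0}\phi_i(u)\ge u+\delta,\qquad\max_{i:v_i>0}\phi_i^{-1}(u)\ge u+\delta\qquad(u\in I). \tag{3}
$$
Let $\underline v$ be the smallest positive weight, and let $n>(b-a)/\delta$. From any starting point, the chain is killed within $n$ steps with probability at least $\underline v^n$. Hence $\|K_v^n\|<1$, and $\mathrm{Id}-K_v$ has the positive bounded inverse $\sum_{l\ge0}K_v^l$.

*Step 2: two solutions up to constants.* For $\sigma\in\{-,+\}$, let $\mu_\sigma$ be the Stieltjes measure on $I$ of the continuous non-decreasing function $\sum_iv_i\beta_\sigma\circ\phi_i$. Set
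$$
\nu_\sigma=(\mathrm{Id}-K_v)^{-1}\mu_\sigma,\qquad g_\sigma(u)=\beta_\sigma(u)+\nu_\sigma(I\cap(0,u]).
$$
Each $g_\sigma$ is continuous and non-decreasing on $(0,1)$, with $g_\sigma(a)=0$. On $I$, the Stieltjes measure of $\sum_iv_ig_\sigma\circ\phi_i$ is $\mu_\sigma+K_v\nu_\sigma=\nu_\sigma$, which is also that of $g_\sigma$. Therefore
$$
\sum_iv_i\,g_\sigma(\phi_i(u))-g_\sigma(u)=\kappa_\sigma\quad(u\in I),\qquad\text{where }\kappa_\sigma=\sum_iv_i\,g_\sigma(\phi_i(a)). \tag{4}
$$

*Step 3: the constants have opposite signs.* The function $g_+$ is non-negative, and its largest zero $u^*$ lies in $I$. Some $j$ with $v_j>0$ has $\phi_j(u^*)>u^*$. Evaluating (4) at $u^*$ gives $\kappa_+>0$.

Likewise, $g_-$ has maximum $g_-(b)$, and its smallest maximiser $u_*$ lies in $I$. Some $k$ with $v_k>0$ has $\phi_k(u_*)<u_*$, so $\kappa_-<0$.

*Step 4: existence.* The function $G=\kappa_+g_--\kappa_-g_+$ is continuous and non-decreasing. By (4), it solves (2) with weights $v$. It equals $\kappa_+\beta_-$ on $(0,a]$ and $G(b)+|\kappa_-|\beta_+$ on $[b,1)$. In particular, it maps onto $\mathbb R$, and any non-degenerate interval on which it is constant lies in $I$.

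Suppose $[u,u']$ is such an interval. By (2) and monotonicity, $G$ is constant on $[\phi_j(u),\phi_j(u')]$ whenever $v_j>0$. By (3), one of these intervals has right endpoint at least $u'+\delta$. Repeating this leaves $I$, a contradiction. So $G$ is strictly increasing, and
$$
g_{v,\beta}=\frac{\kappa_+g_--\kappa_-g_+}{\kappa_+g_-(b)-\kappa_-g_+(b)} \tag{5}
$$
has the required properties.

*Step 5: uniqueness.* Let $g$ be as in (a), with Stieltjes measure $\nu$ on $I$. Equation (2) gives $\nu=s_-\mu_-+s_+\mu_++K_v\nu$. Hence $g=s_-g_-+s_+g_+$, and (4) gives $s_-\kappa_-+s_+\kappa_+=0$. Together with $g(b)=1$, this yields (5).

*Step 6: dependence on the parameters.* The operator $K_v$ is linear in $v$, and $\mu_\sigma$ is bilinear in $(v,\beta)$. Operator inversion is holomorphic where it is defined. This gives (c), with $\Omega$ the set of complex $v$ for which $\mathrm{Id}-K_v$ is invertible and the denominator in (5) is non-zero. It also shows that, for each $q$, the difference $\sum_iv_ig_{v,\beta}(p_i)-g_{v,\beta}(q)$ is continuous along segments. This difference has the sign of $M(g_{v,\beta},v)-q$, which proves (b). ∎

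**Lemma A.2 (Extreme links).** *Let $j$ be an upper donor and $k$ a lower donor, both satisfying overlap. Then*
$$
A_{jk}=\max\{c_j,p_k\}\qquad\text{and}\qquad B_{jk}=\min\{p_j,c_k\}
$$
*are limits of values $M(g_{v,\beta},v)$ with admissible $v$.*

*Proof.* Write $\phi=\phi_j$, $\psi=\phi_k$ and $A=A_{jk}$. Since $c_j\in(a,b)$ and $p_k<c_k<b$, we have $A\in(a,b)$. For small $\varepsilon>0$, take $v_j=\varepsilon$ and $v_k=1-\varepsilon$. Choose any tail pair with
$$
1+\beta_+(u)=E(u):=\varepsilon^{-(u-b)/(\phi(b)-b)}\qquad\text{on }[b,\phi(b)].
$$
Put $N=g_{v,\beta}-g_{v,\beta}(\psi(a))$. This function is non-negative on $[\psi(a),1)$, and
$$
N(u)=\varepsilon N(\phi(u))+(1-\varepsilon)N(\psi(u)),\qquad u\in I. \tag{6}
$$

*Step 1: a two-sided estimate.* There is an $n_0$ such that, for each $u\in I$, the first $n$ with $\psi^n(u)<a$ satisfies $n\le n_0$. Iterating (6), and using $N(a)=\varepsilon N(\phi(a))$, gives
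$$
N(u)\le\varepsilon\sum_{l=0}^{n-1}N(\phi(\psi^l(u)))+N(a)\le(n_0+1)\,\varepsilon N(\phi(u)).
$$
With $C=n_0+1\ge2$, which does not depend on $\varepsilon$, we thus have
$$
\varepsilon N(\phi(u))\le N(u)\le C\varepsilon N(\phi(u)),\qquad u\in I. \tag{7}
$$

*Step 2: the right tail.* On $[b,\phi(b)]$ we have $N=N(b)+s_+(E-1)$, where
$$
s_+=\frac{N(\phi(b))-N(b)}{\varepsilon^{-1}-1}.
$$
For $\varepsilon\le1/(2C)$, (7) at $u=b$ gives $N(b)/(2C)\le s_+\le N(b)$. Hence
$$
\frac{N(b)E}{2C}\le N\le N(b)E\qquad\text{on }[b,\phi(b)].
$$
For fixed $a\le u<u'$ with $u'\in(b,\phi(b)]$, it follows that
$$
\frac{N(u)}{N(u')}\le2C\,\frac{E(\max\{u,b\})}{E(u')}\longrightarrow0\qquad(\varepsilon\to0).
$$

*Step 3: the interior.* Fix $a\le u<u'\le b$, and let $l$ be the first integer with $\phi^l(u')>b$. All earlier iterates of $u$ and $u'$ lie in $I$. By (7) and Step 2,
$$
\frac{N(u)}{N(u')}\le C^l\,\frac{N(\phi^l(u))}{N(\phi^l(u'))}\longrightarrow0. \tag{8}
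$$

*Step 4: the limit.* The value $q_\varepsilon=M(g_{v,\beta},v)$ satisfies
$$
N(q_\varepsilon)=\varepsilon N(\phi(c_j))+(1-\varepsilon)N(p_k).
$$
By (7), the first term lies between $N(c_j)/C$ and $N(c_j)$. The second is non-negative because $p_k>\psi(a)$. Therefore $N(A)/C\le N(q_\varepsilon)\le2N(A)$. For any $u<A<u'$ in $I$, (8) now gives $N(u)<N(q_\varepsilon)<N(u')$ for small $\varepsilon$. So $q_\varepsilon\to A$.

The reflection $u\mapsto1-u$, $g\mapsto1-g(1-\cdot)$ preserves the construction in Lemma A.1 and exchanges upper and lower donors. In the reflected problem, the limit just obtained is $\max\{1-c_k,1-p_j\}=1-B_{jk}$. ∎

## B Proofs

*Proof of Theorem 3.1.* Under Assumption 3, every $v\in\mathcal W_{++}$ is admissible. Apply Lemma A.1(a) with $\beta_-=g_0-g_0(a)$ on $(0,a]$ and $\beta_+=g_0-g_0(b)$ on $[b,1)$. Any inverse link with the tails of $g_0$ takes the form required there after the normalisation $g(a)=0$, $g(b)=1$. ∎

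*Proof of Theorem 3.2. Part (a).* Let $q=M(g,w)$ for a pair that fits, with $w\in\mathcal W_+$. Clearly $\min_ip_i\le q\le\max_ip_i$. For $u=\max_ic_i\in I$, we have $\phi_i(u)\ge p_i$ for all $i$. By (2),
$$
g(u)=\sum_iw_ig(\phi_i(u))\ge\sum_iw_ig(p_i)=g(q).
$$
So $q\le\max_ic_i$. The same argument gives $q\ge\min_ic_i$.

*Part (b).* Every $v\in\mathcal W_{++}$ is admissible. Let $\mathcal R$ be the set of values $M(g_{v,\beta},v)$ over $v\in\mathcal W_{++}$ and all tail pairs. By convexity and Lemma A.1(b), $\mathcal R$ is an interval, and its closure contains the values for all admissible $v$. By Lemma A.2, the closure contains $A_{jk}$ and $B_{jk}$ for every upper $j\in S$ and lower $k\in S$. Fix one such pair $j,k$.

Write $U_S=\min\{p_i,c_l\}$ with $i,l\in S$.

- If $i$ is lower, then $U_S\le p_i\le A_{ji}$.
- If $l$ is upper, then $U_S\le c_l\le A_{lk}$.
- Otherwise, $U_S=B_{il}$.

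Thus $\sup\mathcal R\ge U_S$. Next write $L_S=\max\{p_i,c_l\}$ with new indices $i,l\in S$.

- If $i$ is upper, then $L_S\ge p_i\ge B_{ik}$.
- If $l$ is lower, then $L_S\ge c_l\ge B_{jl}$.
- Otherwise, $L_S=A_{li}$.

Thus $\inf\mathcal R\le L_S$, and $(L_S,U_S)\subseteq\mathcal R$. ∎

*Proof of Corollary 3.3.* The set $\mathcal Q_+$ is non-empty by Theorem 3.1. By Theorem 3.2, $L\le U$, and $\mathcal Q_+$ is a point if and only if $L=U$. This equality holds if all $p_i$ agree or all $c_i$ agree.

Conversely, $L=U$ requires one of $\min_ip_i$, $\min_ic_i$ to equal one of $\max_ip_i$, $\max_ic_i$. A lower donor has $p_k<c_k$, so $\min_ip_i<\max_ic_i$. An upper donor has $c_j<p_j$, so $\min_ic_i<\max_ip_i$. Only the two stated cases remain. ∎

*Proof of Theorem 3.4. Part (a).* Put $w_1=v_1=-1$. Choose a compact interval $H\subset(0,1)$ whose interior contains $\phi_i(I)$ for $i=1,\dots,J+1$. Let $\mathcal E$ be the Banach space of $C^r$ functions on $(0,1)$ that vanish outside $H$. Define the bounded operator
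$$
T_v:\mathcal E\to C^r(I),\qquad T_vh=\sum_{i=1}^{J+1}v_i\,h\circ\phi_i.
$$

We first show that $T_w$ is onto. For this purpose, indices with $w_i=0$ can be dropped. By reflection, we may assume that one of the remaining maps, $\phi_j$, lies strictly above the others. Extend the maps to a slightly larger interval $[a',b]$, preserving their smoothness, their positive derivatives and this ordering, with ranges still in the interior of $H$. Given $f\in C^r(I)$, extend it to a $C^r$ function on $[a',b]$ that vanishes near $a'$.

By compactness, there is $\delta>0$ such that $\phi_i(u')<\phi_j(u)$ whenever $i\ne j$ and $u'\le u+\delta$. Set $h=0$ on $(0,\phi_j(a')]$, and define
$$
h(\phi_j(u))=w_j^{-1}\Big(f(u)-\sum_{i\ne j}w_i\,h(\phi_i(u))\Big)
$$
successively for $u\le a'+\delta$, for $u\le a'+2\delta$, and so on up to $b$. Here the sum includes $i=1$ if $j\neq1$. At each stage, the right side involves only values of $h$ already defined. It vanishes for $u$ near $a'$. By induction, $h$ is $C^r$ on $(0,\phi_j(b)]$. Any extension of $h$ to an element of $\mathcal E$ satisfies $T_wh=f$ on $I$.

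By the open mapping theorem, there is a $C$ such that $T_wh=f$ always has a solution with $\|h\|\le C\|f\|$. If $\|T_v-T_w\|\le1/(2C)$, repeatedly solving for the residual gives a solution of $T_vh=f$ with $\|h\|\le2C\|f\|$. Take
$$
f=-\sum_{i=2}^{J+1}(v_i-w_i)\,g\circ\phi_i.
$$
Then $\tilde g=g+h$ solves (2) with weights $v$, and $\|h\|_{C^r}=O(\|v-w\|)$. For $v$ near $w$ we have $\tilde g'>0$. Since $\tilde g=g$ outside $H$, it is an inverse link.

*Part (b).* Fix any $q\in(0,1)$. Consider an auxiliary problem in which group $m$ is treated and groups $1,j,k$ are the donors, with post-treatment values $q,p_j,p_k$. Its P–P curves are $\phi_i\circ\phi_m^{-1}$ on $\phi_m(I)$. Donor $j$ is upper, donor $k$ is lower, and both satisfy overlap. Their CiC values are $\phi_m(c_j)$ and $\phi_m(c_k)$.

By hypothesis, $p_m=\phi_m(c_m)$ lies strictly between these values and strictly between $p_j$ and $p_k$. So $p_m\in(L_S,U_S)$ in the auxiliary problem, with $S=\{j,k\}$. Theorem 3.2(b) gives an inverse link $g$ and strictly positive weights $v_1,v_j,v_k$, summing to one, such that
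$$
g\circ\phi_m=v_1\,g+v_j\,g\circ\phi_j+v_k\,g\circ\phi_k\ \text{ on }I,\qquad g(p_m)=v_1g(q)+v_jg(p_j)+v_kg(p_k).
$$
Set $w_m=1/v_1$, $w_j=-v_j/v_1$ and $w_k=-v_k/v_1$, with all other weights zero. These weights sum to one. The first identity says that $(g,w)$ fits in the original problem, and the second says that $M(g,w)=q$.

*Part (c).* Every sequence of five distinct real numbers has a monotone subsequence of length three (Erdős and Szekeres, 1935). Apply this to the $c_i$, listed in the order of the $\phi_i$. The three donors obtained satisfy the conditions of (b). ∎

*Proof of Theorem 3.5.* We remove false weights one threshold at a time, an idea familiar from identification in analytic parametric models (Sontag, 2002). We use the following fact. If $f_1,f_2,\dots$ are holomorphic on an open set $\Omega\subset\mathbb C^J$ and $V\subset\Omega$ is compact, then the sets
$$
\{v\in V:f_1(v)=\dots=f_n(v)=0\}
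$$
are eventually constant in $n$. This follows from the strong Noetherian property of coherent analytic sheaves (Demailly, 2012, Chapter II, §3).

Let $g_v=g_{v,\beta}$, with $\beta$ as in the proof of Theorem 3.1. Put $h_v=g_v\circ g_0^{-1}$ and
$$
D_v(\zeta)=\sum_iv_i\,h_v(\zeta_i)-h_v(w'\zeta),\qquad\zeta\in\mathbb R^J.
$$
By the uniqueness in Theorem 3.1, $v$ fits all strata under a link with the tails of $g_0$ if and only if $D_v\circ z\equiv0$. The same uniqueness shows that $v=w$ forces $g$ to be affine in $g_0$. By Lemma A.1(c), $D_v(\zeta)$ is jointly continuous, and it is holomorphic in $v\in\Omega$ for each $\zeta$.

For a compact set $V\subset\mathcal W_{++}\setminus\{w\}$, let $\mathcal Z_V$ be the set of $z\in\mathcal Z$ such that no $v\in V$ has $D_v\circ z\equiv0$. It is open, by compactness and joint continuity. Countably many such $V$ cover $\mathcal W_{++}\setminus\{w\}$. By Baire's theorem, it suffices to show that each $\mathcal Z_V$ is dense.

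Call a finite set $\mathcal T\subset(\underline y,\bar y)$ *separated for* $z$ if $z_1(y)\ne z_i(y')$ for all $y,y'\in\mathcal T$ and all donors $i$.

*Step 1: a false weight vector can be detected.* Let $z\in\mathcal Z$, let $\mathcal T$ be separated for $z$, and let $v\in V$. We claim that there is a $y\in(\underline y,\bar y)\setminus\mathcal T$ such that $D_v$ does not vanish identically on any neighbourhood of $z(y)$.

Suppose not, and fix an interior $y\notin\mathcal T$. Assumption 3 implies $J\ge2$. Taking a mixed difference of $D_v$ in $\zeta_2$ and $\zeta_3$ shows that, for $s=z_1(y)$ and all small $\eta,\eta'$,
$$
h_v(s+\eta+\eta')-h_v(s+\eta)-h_v(s+\eta')+h_v(s)=0.
$$
Since $h_v$ is continuous, it is affine near $z_1(y)$. Varying one coordinate at a time shows that it is also affine near each $z_i(y)$, with
$$
v_i\,h_v'(z_i(y))=w_i\,h_v'(z_1(y)). \tag{9}
$$

Let $R_i=(z_i(\underline y),z_i(\bar y))$ for $i=1,\dots,J+1$. By the definition of $\mathcal Z$, these intervals have a common open subinterval, and $R_1\subseteq\bigcup_{i\ge2}R_i$. If $y\in\mathcal T$, it follows that $z_1(y)=z_i(y')$ for some donor $i$ and some interior $y'$. Separation gives $y'\notin\mathcal T$, so $h_v$ is affine near $z_1(y)$ in this case too.

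Thus $h_v$ is locally affine on $R_1$, and hence affine on $R_1$ with positive slope. For each donor $i$, choose an interior $y\notin\mathcal T$ with $z_i(y)\in R_1$. Then (9) gives $v_i=w_i$. This contradicts $v\in V$ and proves the claim.

*Step 2: finitely many perturbations suffice.* Let $\mathcal O\subset\mathcal Z$ be open and non-empty. Start with any $z\in\mathcal O$ and $\mathcal T=\emptyset$. Suppose some $v\in V$ satisfies $D_v(z(y'))=0$ for all $y'\in\mathcal T$. Take $y$ from Step 1, and choose a smooth function $\chi$ with $\chi(y)=1$ and $\chi=0$ on $\mathcal T$.

The open set $\{D_v\ne0\}$ meets every neighbourhood of $z(y)$. We can therefore choose $\zeta$ in this set such that
$$
\tilde z=z+(\zeta-z(y))\chi\in\mathcal O.
$$
By avoiding finitely many hyperplanes, we can also ensure that $\mathcal T\cup\{y\}$ is separated for $\tilde z$. Replace $(z,\mathcal T)$ by $(\tilde z,\mathcal T\cup\{y\})$.

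This step leaves the values of $z$ at earlier thresholds unchanged. It adds one holomorphic equation in the weights, which $v$ fails. The common zero set in $V$ therefore decreases strictly at each step. By the Noetherian property, the procedure stops after finitely many steps, and it can stop only when that set is empty. The final $z$ lies in $\mathcal O\cap\mathcal Z_V$. ∎
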